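# Finite Precision Limits for the Identification and Training of Wide Shallow Neural Networks with Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fornasier, Klock, Mondelli and Rauchensteiner identify a random shallow network with $D$ inputs and almost $D^2$ neurons from derivatives of inverse-polynomial accuracy. They require the second derivative of the activation to be monotone on the range of the biases. We show that this requirement cannot be dropped, and we determine what holds without it for softplus, GELU, SiLU and ReLU. For a random teacher of polynomial width $m\gg D\log D$, identification becomes possible at $(1+o(1))m/D$ bits of precision. Under the learning with errors (LWE) assumption with subexponential modulus, polynomial-time identification needs $m^{2-o(1)}/D$ bits, and $m^2/D$ bits suffice. Below these thresholds, the signs of the neurons cannot be estimated better than by guessing. The obstruction extends to training. Below the second threshold, no polynomial-time algorithm finds a student of width $m$ with Gaussian risk $m^{-1-\delta}$, while one additional neuron makes this task easy.

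## 1 Introduction

In the teacher-student model, a learner evaluates an unknown network and tries to reconstruct it. We consider teachers of the form

$$f(x)=\sum_{k=1}^m g(\langle w_k,x\rangle+\tau_k),\qquad x\in\mathbb R^D,\tag{1}$$

with random unit weights $w_k$ and bounded biases $\tau_k$. Fornasier, Klock, Mondelli and Rauchensteiner [1] recover all parameters of (1) for $m\log^2m\le D^2/C$. They first find the weights up to sign, and then the signs and biases. Their queries are exact, but the weights and signs are computed from numerical derivatives that need only $O(\log m)$ correct bits.

The second step of [1] assumes that $g''$ is strictly monotone on the interval containing the biases. This holds for tanh and the sigmoid. It fails for softplus, which meets all the other hypotheses on the network (Lemma 15). We ask how far the result of [1] extends without this assumption.

**Main contributions.** Softplus, GELU, SiLU and ReLU all satisfy

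$$g(t)-g(-t)=t.\tag{2}$$

Negating the weight and bias of a neuron therefore changes $f$ only by an affine function. All $m$ signs must be read from $D+1$ real numbers. We determine how many bits this takes.

**Theorem 1 (Informal).** *Let $g$ be one of these four activations, and let $f$ be a random teacher with $D\log D\ll m\le \mathrm{poly}(D)$. Suppose that queries are answered with $b$ bits of precision. For each fixed $\delta\in(0,1)$, the following holds with high probability.*

| Precision | Identification of the parameters |
|---|---|
| $b\le(1-\delta)m/D$ | impossible with any number of queries |
| $(1+\delta)m/D\le b\le m^{2-\delta}/D$ | possible, but under LWE not in polynomial time |
| $b\ge m^2/D$ | possible in polynomial time |

*Moreover, for $30\log_2 m\le b\le m^{2-\delta}/D$, Gaussian risk $m^{-1-\delta}$ is attainable in polynomial time with $m+1$ neurons. Under LWE, it is not attainable in polynomial time with $m$ neurons.*

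Thus, for these activations, $O(\log m)$ bits support at most width $O(D\log D)$. At the quadratic widths of the experiments in [1], every learner needs $\Omega(D)$ bits, and an efficient learner needs $D^{3-o(1)}$ bits.

**Related work.** The ambiguity caused by (2) is well known; see [3] for ReLU and [8] for smooth activations. It can be resolved by linear algebra when the weights are independent [3, 5], and by exhaustive search in general [6]. Faster sign recovery for practical architectures is developed in [7]. At large widths, the provable algorithms leave the signs undetermined. Awasthi, Tang and Vijayaraghavan [3] output up to two extra neurons, and Daniely and Granot [4] output an extra affine term. Our results show that some such enlargement is necessary, even for random teachers. They also complement the experiments in [8, 9], where overparametrization helps gradient methods to fit a teacher.

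Earlier hardness results use specially constructed instances. They include NP-hardness of training [10], lattice-based hardness for one hidden layer with noisy Gaussian samples [11], and hardness for two hidden layers, also with queries [12]. To our knowledge, no lower bound against all polynomial-time algorithms was known for querying a shallow teacher with independent random neurons.

The sign problem is a vector-valued subset sum problem. Our decoder adapts the method of Lagarias and Odlyzko and its analysis by Frieze [13]. Gamarnik and Zadik [14] applied this method to discrete linear regression and gave information-theoretic limits on the noise. Our decoding results are included to show that the lower bounds are tight.

**Technical tools and innovations.** *Sign identification:* The unconditional bound compares two posterior samples, a standard device in the study of all-or-nothing phenomena (cf. [23]). The computational bound uses the lossy-matrix method of [17, 18]. We replace the random neurons by indistinguishable ones whose signed sum carries only $o(m)$ bits. To reach the exponent $2$, we spread an LWE matrix over many base-$q$ digits and count the carries, a view of subset sum taken from [19]. The constraint $\|w_k\|=1$ prevents us from prescribing the digits of one neuron. We overcome this by prescribing the digits of the sum of two neurons.

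*Training:* We prove that an accurate student of width $m$ must reproduce the teacher neurons up to sign, even when its parameters are unrestricted. The weights of the reversed neurons must then nearly cancel. To show that such cancellations are hard to find, we adapt to the sphere a reduction described by Vafa and Vaikuntanathan [16] for Gaussian matrices.

**Notation.** Put $d=D+1$, $\tilde x=(x,1)$ and $a_k=(w_k,\tau_k)\in\mathbb R^d$. We call $a_k$ a neuron. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors and tensors, and the standard Gaussian $L^2$ norm of functions. We write $g_\tau=g(\cdot+\tau)$. Limits are taken as $D\to\infty$, and "w.h.p." means with probability $1-o(1)$. Constants $c,C>0$ depend only on fixed parameters.

## 2 Network model and main results

Fix $K>1$ and a rational number $\tau_\infty>0$. We make the following assumptions throughout.

- **(N1)** The variables $w_k\sim\mathrm{Uni}(\mathbb S^{D-1})$ and $\tau_k\sim\mathrm{Uni}[-\tau_\infty,\tau_\infty]$ are independent. The known width satisfies $m/(D\log D)\to\infty$ and $m\le D^K$.
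- **(N2)** The activation is ReLU $\max(t,0)$, softplus $\log(1+e^t)$, GELU $t\Phi(t)$, or SiLU $t/(1+e^{-t})$. Here $\Phi$ is the standard normal distribution function.

The distribution in (N1) is the one used to test the pipeline of [1]. By concentration on the sphere, w.h.p.

$$\max_{k\ne l}|\langle w_k,w_l\rangle|\le\varrho:=D^{-1/3}.\tag{3}$$

Let $1\le b\le\mathrm{poly}(m)$ be an integer. We use two forms of access to the teacher.

- **(Q1)** A *$b$-bit oracle* answers each rational query $x$ with an error of at most $2^{-b}\|\tilde x\|$. The errors may be adversarial.
- **(Q2)** The *rounded teacher* $\bar f$ has neurons $\bar a_k$, obtained by rounding $a_k$ to the nearest point of $2^{-B}\mathbb Z^d$, where $B=b+\lceil2\log_2m\rceil$. The learner may evaluate $\bar f$ to any requested number of digits, using formula (4) below.

Since $g$ is Lipschitz, $|\bar f(x)-f(x)|\le Cm\sqrt d\,2^{-B}\|\tilde x\|=o(2^{-b})\|\tilde x\|$. Thus (Q2) provides a $b$-bit oracle. Our algorithms work under (Q1), and our lower bounds hold under (Q2). In particular, the lower bounds need no noise beyond storing the teacher with finitely many bits.

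The computational lower bounds use LWE with short secrets and subexponential modulus. Let $\chi_n$ be the law of $\mathcal N(0,n^2)$ rounded to the nearest integer.

- **(LWE)** Fix any $\nu<1$. Let $N\le\mathrm{poly}(n)$ and $q=2^\kappa$, where $3\log_2n\le\kappa\le n^\nu$. Draw $A$ uniformly from $\mathbb Z_q^{N\times n}$, and draw $z\sim\chi_n^n$ and $e\sim\chi_n^N$. Polynomial-size circuits distinguish $(A,Az+e\bmod q)$ from a uniform pair with advantage at most $n^{-\omega(1)}$.

We use only this statement. By [20, 21, 22], it follows from the worst-case hardness, for polynomial-size quantum circuits, of approximating the length of a shortest lattice vector within $2^{n^\nu}$ for every $\nu<1$.

A learner for identification outputs $m$ vectors. It *finds* neuron $k$ if one of them is within distance $1/4$ of $a_k$. Knowing the neurons up to sign and guessing the signs finds about half of them. Set

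$$\xi=m^{23}b^22^{-b}.$$

**Theorem 2 (Main result on identification).** *Fix $\delta\in(0,1)$.*

1. *If $b\le(1-\delta)m/D$, every learner with access to the rounded teacher finds at most $(1/2+\delta)m$ neurons w.h.p.*
2. *If $b\ge(1+\delta)m/D$, polynomially many queries to any $b$-bit oracle determine all neurons to within $\xi$ in the maximum norm w.h.p.*
3. *If $b\le m^{2-\delta}/D$ and (LWE) holds, every polynomial-time learner with access to the rounded teacher finds at most $(1/2+\delta)m$ neurons w.h.p.*
4. *If $b\ge m^2/D$, the recovery in part 2 is possible in polynomial time.*

A *student of width $M$* is a function

$$\hat f(x)=c_0+\sum_{j=1}^Mc_j\,g(\rho_j\langle\hat w_j,x\rangle+\theta_j),\qquad \|\hat w_j\|=1,\quad\rho_j\ge0.$$

No bounds are imposed on $c_j$, $\rho_j$ or $\theta_j$. Its risk is $\|\hat f-f\|^2$.

**Theorem 3 (Main result on training).** *Fix $\delta\in(0,1)$.*

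1. *Let $b\le m^{2-\delta}/D$ and assume (LWE). Any student of width $m$ computed in polynomial time from the rounded teacher has risk greater than $m^{-1-\delta}$ w.h.p.*
2. *Let $b\ge30\log_2m$. From any $b$-bit oracle, one can compute in polynomial time a student of width $m+1$ whose risk is at most $m^4\xi^2\le m^{-8}$ w.h.p.*

Part 1 covers every gradient method that runs in polynomial time, whatever its initialization. By Theorem 2(4), its range of $b$ is optimal up to the factor $m^\delta$.

## 3 Identification up to signs

Far from the origin, each activation in (N2) is exponentially close to ReLU. We can therefore read the neurons from the differences between adjacent affine pieces, as in [4, 5, 6].

**Algorithm 1: Reconstruction up to signs.**

1. Set $J=m^3$ and $x_j=m^5b\,(Je_1+je_2)$ for integers $|j|\le J^2$.
2. Query $x_j,x_j+e_1,\dots,x_j+e_D$. Let $\langle\hat P_j,\tilde x\rangle$ be the affine interpolant of the answers.
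3. Return the differences $\hat P_{j+1}-\hat P_j$ of norm at least $1/2$, and the vector $\hat y=\hat P_{-J^2}+\hat P_{J^2}$.

**Proposition 4 (Recovery up to signs).** *Let $b\ge30\log_2m$. W.h.p., for every $b$-bit oracle, Algorithm 1 returns exactly $m$ differences. They can be labelled $\hat v_1,\dots,\hat v_m$ so that, for some $\sigma\in\{\pm1\}^m$,*

$$\|\hat v_k-\sigma_ka_k\|_\infty\le\xi,\qquad\Big\|\hat y-\sum_ka_k\Big\|_\infty\le\xi .$$

## 4 Identification of the signs

### 4.1 Decoding

It remains to solve $\sum_k\sigma_k\hat v_k\approx\hat y$.

**Proposition 5 (Sign recovery).** *W.h.p., exhaustive search recovers $\sigma$ from the output of Algorithm 1 if $b\ge(1+\delta)m/D$. Lattice reduction recovers it in polynomial time if $b\ge m^2/D$.*

Propositions 4 and 5 are proved in Appendix A.

### 4.2 Lower bounds

No choice of queries avoids this subset sum problem. Draw $\sigma$ uniformly from $\{\pm1\}^m$, independently of the teacher, and set

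$$v_k=\sigma_k\bar a_k,\qquad V=[v_1|\dots|v_m],\qquad y=\sum_k\bar a_k=V\sigma.$$

The law of $\bar a_k$ is symmetric, so $V$ and $\sigma$ are independent. By (2), the function $h(t)=g(t)-t/2$ is even. Hence

$$\bar f(x)=\sum_kh(|\langle v_k,\tilde x\rangle|)+\tfrac12\langle y,\tilde x\rangle.\tag{4}$$

Every query can thus be answered in polynomial time from $(V,y)$. A *sign estimator* is a possibly randomized map $(V,y)\mapsto\hat\sigma\in[-1,1]^m$.

**Theorem 6 (Information-theoretic lower bound).** *Fix $\delta,\eta\in(0,1)$, and let $b\le(1-\delta)m/D$. Every sign estimator satisfies $\langle\sigma,\hat\sigma\rangle<\eta m$ w.h.p.*

**Theorem 7 (Computational lower bound).** *Assume (LWE). Fix $\delta,\eta\in(0,1)$, and let $b\le m^{2-\delta}/D$. Every polynomial-time sign estimator satisfies $\langle\sigma,\hat\sigma\rangle<\eta m$ w.h.p.*

The proofs are in Appendix B.

## 5 Training at the width of the teacher

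Theorem 7 does not by itself rule out training, because a student might fit the teacher with different parameters. The next result describes how this can happen.

**Proposition 8 (Rigidity of accurate students).** *Let $D$ be large and assume (3). Let $\hat f$ be a student of width $m$ with $\epsilon:=\|\hat f-f\|\le m^{-1/2}$. Then all $\rho_j$ are positive. After relabelling the student neurons, there are signs $s_k$ such that*

$$\max_k\|\hat w_k-s_kw_k\|\le C\epsilon,\qquad\Big\|\sum_{k:\,s_k=-1}w_k\Big\|\le C\sqrt m\,\epsilon.$$

An accurate student therefore reveals either all the true signs or a nonempty set of weights with a short sum. Theorem 7 excludes the first outcome for efficient learners. The following result excludes the second.

**Proposition 9 (Short sums are hard to find).** *Assume (LWE), and fix $\gamma\in(0,1)$. Consider a polynomial-time algorithm that reads polynomially many digits of $w_1,\dots,w_m$. The probability that it outputs a nonempty set $S$ with $\|\sum_{k\in S}w_k\|\le m^{-\gamma}$ is $o(1)$.*

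Both propositions are proved in Appendix C. Appendix D combines them with the preceding results.

## 6 Concluding remarks

The monotonicity assumption of [1] allows each sign to be read from higher derivatives. Under (2), these derivatives contain no sign information, and the precision needed for efficient identification rises from $O(\log m)$ to $m^{2-o(1)}/D$ bits. With unlimited precision the obstruction disappears, by Theorem 2(4).

We have not treated widths between $D$ and $O(D\log D)$. We also do not know the smallest risk that an efficient learner can attain at width $m$. Theorem 3 only bounds it from below.

## A Proofs: Reconstruction algorithm

**Proof of Proposition 4.** The ratios $Z_k=w_{k,1}/w_{k,2}$ are independent standard Cauchy variables. The density of $JZ_k$ is unimodal and at most $1/J$, so its density modulo $1$ is at most $2$. The density of $w_{k,2}$ is $O(\sqrt D)$. By a union bound, with probability $1-O(\sqrt D/m)$ we have, for all $k\ne l$,

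$$|JZ_k|<J^2,\quad |JZ_k-JZ_l|>1,\quad \operatorname{dist}(JZ_k,\mathbb Z)\ge m^{-2},\quad|w_{k,2}|\ge m^{-2}.$$

On this event, $\langle w_k,x_j\rangle=m^5b\,w_{k,2}(JZ_k+j)$ has absolute value at least $mb$. It changes sign exactly once as $j$ increases, and different neurons change sign at different steps. Define

$$P_j=\sum_{k:\,\langle w_k,x_j\rangle>0}a_k.$$

The nonzero differences $P_{j+1}-P_j$ are then $\pm a_k$, with each $k$ occurring once. Also $P_{-J^2}+P_{J^2}=\sum_ka_k$.

At each query point $x$ attached to $x_j$, the preactivation $\langle a_k,\tilde x\rangle$ differs from $\langle w_k,x_j\rangle$ by at most $1+\tau_\infty$. Since $|g(t)-\max(t,0)|\le Ce^{-c|t|}$, we get

$$|f(x)-\langle P_j,\tilde x\rangle|\le Cme^{-cmb}\le2^{-b}.$$

Moreover $\|\tilde x\|_1\le2m^{11}b$, so each answer is within $3m^{11}b2^{-b}$ of $\langle P_j,\tilde x\rangle$. Each slope of the interpolant has error at most $6m^{11}b2^{-b}$, and its intercept has error at most $15m^{22}b^22^{-b}$. Hence $\|\hat P_j-P_j\|_\infty\le\xi/2$. Finally, $\xi\le m^{-6}$ and $\|a_k\|\ge1$, so step 3 selects the correct differences. ∎

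**Proof of Proposition 5.** By (N1), both ranges of $b$ satisfy the hypothesis of Proposition 4.

Let $s\in\{\pm1\}^m$ minimize $\|\sum_ks_k\hat v_k-\hat y\|_\infty$. The value at $\sigma$ is at most $(m+1)\xi$. Therefore $S=\{k:s_k\ne\sigma_k\}$ satisfies $\|\sum_{k\in S}a_k\|_\infty\le(m+1)\xi$. By Lemma 14, a nonempty set with this property exists with probability at most

$$2^m\big(\sqrt D(m+1)\xi\big)^{D-2}=2^{m-(D-2)b+O(D\log m)}=o(1).$$

For the second claim, consider the lattice of rank $m+1$ consisting of the vectors

$$\Big(z_0,\ z,\ \xi^{-1}\big(\textstyle\sum_kz_k\hat v_k-z_0\hat y\big)\Big),\qquad(z_0,z)\in\mathbb Z^{m+1}.$$

The choice $(1,\sigma)$ has norm at most $m^2$. In a lattice of rank $m+1$, the LLL algorithm [15] finds in polynomial time a nonzero vector at most $2^{m/2}$ times longer than the shortest one. Its output thus has norm at most $H=2^{m/2}m^2$.

Put $z'_k=z_k\sigma_k-z_0$. Then $|z'_k|\le2H$ and $\|\sum_kz'_ka_k\|_\infty\le(m+2)H\xi$. By Lemma 14, a nonzero integer vector with these properties exists with probability at most

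$$(4H+1)^m\big(\sqrt D(m+2)H\xi\big)^{D-2}=2^{m^2/2-(D-2)b+o(m^2)}=o(1).$$

So w.h.p. $z=z_0\sigma$ with $z_0\ne0$, which determines $\sigma$. ∎

## B Proofs: Lower bounds for the signs

### B.1 The information-theoretic bound

**Proof of Theorem 6.** Given $(V,y)$, the vector $\sigma$ is uniform on $\Sigma=\{s\in\{\pm1\}^m:Vs=y\}$. The vector $y$ has at most $N_y=(Cm2^B)^d$ possible values. Set $T=2^m/(mN_y)$. For each $V$, the fibers with fewer than $T$ elements contain at most $2^m/m$ points in total. Hence $\mathbb P(|\Sigma|<T)\le1/m$. Also,

$$\log_2T=m-Bd-O(D\log m)\ge\delta m/2.$$

Fix $\beta>0$, and let $\Sigma_\beta=\{s\in\Sigma:|\langle s,\sigma\rangle|\ge\beta m\}$. A vector differing from $\sigma$ on a nonempty set $S$ belongs to $\Sigma$ exactly when $\sum_{k\in S}\bar a_k=0$. Conditioning on all but one neuron, Lemma 14 bounds the probability of this event by $(\sqrt D\,2^{-B})^{D-2}$. At most $2^{m+1}e^{-\beta^2m/2}$ sets satisfy $|m-2|S||\ge\beta m$. Since $B=o(m)$,

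$$\frac{\mathbb E|\Sigma_\beta|}{T}\le\frac1T+e^{-\beta^2m/2}\,2^{3B+O(D\log m)}=o(1).$$

Let $\sigma'$ be a second, conditionally independent, uniform element of $\Sigma$. Then

$$\mathbb P(|\langle\sigma,\sigma'\rangle|\ge\beta m)\le1/m+\mathbb E|\Sigma_\beta|/T=o(1).$$

As $\beta$ is arbitrary, $\mathbb E\langle\sigma,\sigma'\rangle^2=o(m^2)$. With $\Gamma=\mathbb E[\sigma\sigma^\top\mid V,y]$, this says that $\mathbb E\|\Gamma\|_F^2=o(m^2)$. Every estimator therefore satisfies

$$\mathbb E\langle\sigma,\hat\sigma\rangle^2=\mathbb E[\hat\sigma^\top\Gamma\hat\sigma]\le m\,\mathbb E\|\Gamma\|_F=o(m^2).$$

Markov's inequality concludes the proof. ∎

### B.2 The computational bound

**Proof sketch.** We write a matrix $U$ into the low-order digits of sums of pairs of neurons. If $U$ is uniform, we obtain the true model. If $U$ consists of LWE samples, the signed sum takes only $2^{o(m)}$ values, and no estimator can succeed. A successful efficient estimator would distinguish the two cases.

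We describe the samplers in Lemmas 10 and 13 with real arithmetic. They use elementary functions, and only finitely many digits of their outputs are needed. An implementation with sufficiently many digits, still polynomial in $m$, agrees with the ideal sampler unless an intermediate value is exponentially close to a rounding boundary or a singularity. For uniform input, this has probability $o(1/m)$, which we absorb into the total variation error.

Let $B_0=\lceil3\log_2m\rceil$. If $B\le B_0$, Theorem 6 already applies. We therefore assume $B>B_0$ and put $Q=2^{B-B_0}$.

**Lemma 10 (Prescribing the digits of a pair).** *There is a randomized polynomial-time map from $u\in\{0,\dots,Q-1\}^d$ to pairs $\bar a,\bar a'\in2^{-B}\mathbb Z^d$, with entries bounded by $C$, such that:*

1. *For every input, $2^B(\bar a+\bar a')\equiv u+r\pmod Q$ for an integer vector $r$ with $\|r\|_\infty\le2$.*
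2. *For uniform $u$, the output is within total variation distance $o(1/m)$ of two independent rounded neurons.*

**Proof.** The sum of two independent neurons has density $\phi(x,t)=\phi_1(x)\phi_2(t)$. Here $\phi_2$ is triangular and

$$\phi_1(x)\propto\|x\|^{-1}\big(1-\|x\|^2/4\big)_+^{(D-3)/2}.$$

This follows from $\|w+w'\|^2=2+2\langle w,w'\rangle$, since $\langle w,w'\rangle$ has density proportional to $(1-t^2)_+^{(D-3)/2}$. As $\phi_1$ is radially decreasing, integration by parts gives

$$\|\nabla\phi_1\|_{L^1}=(D-1)\,\mathbb E\|w+w'\|^{-1}\le CD.$$

Consequently $\sum_i\|\partial_i\phi\|_{L^1}\le CD^{3/2}$.

Draw $X\sim\phi$ and $\omega\sim\mathrm{Uni}[0,1)^d$, and set

$$X'=2^{-B_0}\lfloor2^{B_0}X\rfloor+2^{-B}(u+\omega).$$

For uniform $u$, the density of $X'$ is the average of $\phi$ over dyadic cubes of side $2^{-B_0}$. Averaging one coordinate at a time bounds its $L^1$ distance from $\phi$ by $2^{-B_0}\sum_i\|\partial_i\phi\|_{L^1}=o(1/m)$.

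Now sample two neurons conditionally on having sum $X'=(x,t)$. Explicitly, $(w-w')/2$ is uniform on the sphere of radius $(1-\|x\|^2/4)^{1/2}$ in $x^\perp$. The half-difference of the biases is uniform on the centered interval of radius $\tau_\infty-|t|/2$. Round both neurons. This moves each coordinate of their sum by at most $2^{-B}$, which gives part 1.

If $X'$ is outside the support of $\phi$, or if the computed output violates the entry bound or part 1, return $(2^{-B}u,0)$ instead. Part 1 then always holds. Part 2 follows from the bound on the law of $X'$. ∎

**Proof of Theorem 7.** Set

$$M=\lfloor m/2\rfloor,\quad n=\lceil m^{1-\delta/4}\rceil,\quad\kappa=\lceil m^{1-\delta/2}\rceil,\quad q=2^\kappa,\quad L=\lceil B/\kappa\rceil,\quad N=dL.$$

These parameters are admissible in (LWE) with $\nu=1-\delta/4$. Moreover $N=O(D+m^{1-\delta/2})$, so

$$(n+N)\log m=o(m).\tag{5}$$

*The test.* Given $U\in\{0,\dots,q-1\}^{N\times M}$, split column $j$ into blocks $U_j^{(0)},\dots,U_j^{(L-1)}$ of length $d$. Put

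$$u_j=\sum_{l<L}q^lU_j^{(l)}\bmod Q.$$

Apply Lemma 10 independently to each $u_j$, obtaining $\bar a_j,\bar a'_j$ and $r_j$. Draw independent uniform signs $t\in\{\pm1\}^M$ and $\zeta\in\{\pm1\}^{2M}$. Define

$$v_{2j-1}=\zeta_{2j-1}\bar a_j,\qquad v_{2j}=\zeta_{2j}\bar a_j',\qquad\sigma_k=\zeta_kt_{\lceil k/2\rceil}.$$

If $m$ is odd, append an independent rounded neuron $v_m$ and an independent uniform sign $\sigma_m$. Apart from this last term,

$$y:=V\sigma=\sum_jt_j(\bar a_j+\bar a_j').$$

Run the estimator on $(V,y)$, and accept if $\langle\sigma,\hat\sigma\rangle\ge\eta m$.

*Uniform input.* Since $Q$ divides $q^L$, the $u_j$ are independent and uniform. Up to total variation $o(1)$, all the sampled neurons are then independent rounded neurons. By their symmetry, $V$ is independent of $(\zeta,t)$, and $\sigma$ is uniform. The acceptance probability thus equals the success probability of the estimator, up to $o(1)$.

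*LWE input.* Let $U=AZ+E\bmod q$, where $A\in\mathbb Z_q^{N\times n}$ is uniform and $Z,E$ have independent entries with law $\chi_n$. W.h.p. these entries are at most $n^2$ in absolute value. Condition on such an outcome and on all other randomness except $t$, including that of the estimator. Then $V$ is fixed. We count the possible values of $y$ in four steps.

1. The residue $Ut\bmod q$ is determined by $Zt$ and $Et$. These take at most $(2mn^2+1)^{n+N}$ values.
2. Given this residue, the integer vector $Ut$ has at most $(2m+1)^N$ values. It determines $\sum_jt_ju_j\bmod Q$.
3. The vector $\sum_jt_jr_j$ has at most $(4m+1)^d$ values. With the previous data, it determines $2^By\bmod Q$.
4. Since $\|2^By\|_\infty\le Cm2^{B_0}Q$, at most $(Cm^4)^d$ values of $y$ remain.

By (5), $y$ takes $2^{o(m)}$ values, and hence so does $\hat\sigma$. For each fixed value of $\hat\sigma$, we have $\langle\sigma,\hat\sigma\rangle\le\sum_jt_j\beta_j+1$ with fixed coefficients $|\beta_j|\le2$. Hoeffding's inequality and a union bound show that the test accepts with probability at most

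$$2^{o(m)}\exp\big(-(\eta m-1)^2/(4m)\big)=o(1).$$

Finally, replace the $M$ columns of $U$ by uniform columns one at a time. Each replacement changes the acceptance probability by $n^{-\omega(1)}$, by (LWE), because the other columns can be sampled given $A$. The two acceptance probabilities therefore differ by $o(1)$. ∎

## C Proofs: Training at the width of the teacher

### C.1 Rigidity

Let $\mu_r(\psi)$ be the $r$-th normalized Hermite coefficient of $\psi$. For a unit vector $v$, the degree-$r$ component of $\psi(\langle v,\cdot\rangle)$ is identified isometrically with $\mu_r(\psi)v^{\otimes r}$. Put $p=\lceil3K\rceil+6$, and let $\Pi$ be the projection onto Hermite degrees at least $p$.

**Lemma 11 (Near orthogonality).** *Let $v,w,v',w'$ be unit vectors with $\langle v,w\rangle\ge0$ and $\langle v',w'\rangle\ge0$. Suppose that the four inner products between $\{v,w\}$ and $\{v',w'\}$ are at most $2\varrho$ in absolute value. Then, uniformly in $r\ge p-1$,*

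$$|\langle T,T'\rangle|\le o(1/m)\,\|T\|\,\|T'\|$$

*for all $T\in\operatorname{span}(v^{\otimes r},w^{\otimes r})$ and $T'\in\operatorname{span}(v'^{\otimes r},w'^{\otimes r})$.*

**Proof.** The tensors $v^{\otimes r}+w^{\otimes r}$ and $v^{\otimes r}-w^{\otimes r}$ are orthogonal. Their norms are at least $1$ and $\|v-w\|$, respectively. If $v=w$, discard the second. Otherwise use

$$v^{\otimes r}-w^{\otimes r}=\sum_{i<r}v^{\otimes i}\otimes(v-w)\otimes w^{\otimes(r-1-i)}.$$

After normalization, each basis tensor is a sum of at most $r$ elementary tensors. Their factors have norm at most one, and all but at most one factor equal $v$ or $w$. The same holds for $v',w'$. The required ratio is therefore at most $2r^2(2\varrho)^{r-2}\le CD^{-K-1}$. ∎

In particular, under (3), the Gram matrix of $w_1^{\otimes r},\dots,w_m^{\otimes r}$ has spectrum in $[1/2,2]$ for all $r\ge p-1$.

**Lemma 12 (One neuron).** *There are $\epsilon_0,C>0$ with the following property. Let $|\tau|\le\tau_\infty$ and $\psi(t)=c\,g(\rho t+\theta)$, where $\rho>0$ and $c,\theta\in\mathbb R$. If $\|\Pi(\psi-g_\tau)\|\le\epsilon_0$, then*

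$$\|\psi-g_\tau\|\le C\|\Pi(\psi-g_\tau)\|.$$

**Proof.** Otherwise there are $\tau_n\to\tau$ and functions $\psi_n$, with parameters $(c_n,\rho_n,\theta_n)$, such that

$$\|\Pi(\psi_n-g_{\tau_n})\|\to0,\qquad\|\psi_n-g_{\tau_n}\|>n\|\Pi(\psi_n-g_{\tau_n})\|.\tag{6}$$

Taking $p$ derivatives removes the low Hermite degrees, so $\psi_n^{(p)}\to g_\tau^{(p)}$ as distributions. We first show that $(c_n,\rho_n,\theta_n)\to(1,1,\tau)$ along a subsequence.

For ReLU, homogeneity lets us take $\rho_n=1$. The convergence $c_n\delta^{(p-2)}_{-\theta_n}\to\delta^{(p-2)}_{-\tau}$ of derivatives of Dirac masses forces $\theta_n\to\tau$ and $c_n\to1$.

For the smooth activations, we use the properties listed in Appendix E. Since $\int g^{(p)}=\int tg^{(p)}=0$ and $g^{(p)}\not\equiv0$, the function $g_\tau^{(p)}$ changes sign at least twice. Choose disjoint compact intervals around two sign changes. Testing against nonnegative bump functions shows that, for large $n$, the function $\psi_n^{(p)}$ takes both signs in each interval, and hence vanishes there.

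The map $t\mapsto\rho_nt+\theta_n$ sends these two zeros to distinct points of the finite zero set of $g^{(p)}$. Thus $\rho_n$, $1/\rho_n$ and $\theta_n$ are bounded. Pass to a subsequence with $\rho_n\to\rho>0$ and $\theta_n\to\theta$. As $\Pi g(\rho\,\cdot+\theta)\ne0$, the coefficients $c_n$ also converge, say to $c$.

Now $c\,g(\rho t+\theta)-g(t+\tau)$ is a polynomial that tends to zero at $-\infty$, so it vanishes. Its behavior at $+\infty$ gives $c\rho=1$ and $c\theta=\tau$. Hence $g(\rho s)=\rho g(s)$ for all $s$. Since $g''(0)\ne0$, we obtain $\rho=1$. This proves the claimed convergence.

Put $\Delta_n=(c_n-1,\rho_n-1,\theta_n-\tau_n)\ne0$, and assume that $\Delta_n/\|\Delta_n\|\to\alpha$. The parametrization is $C^1$ with values in Gaussian $L^2$, so

$$\frac{\psi_n-g_{\tau_n}}{\|\Delta_n\|}\longrightarrow F:=\alpha_1g_\tau+(\alpha_2t+\alpha_3)g'_\tau.$$

By (6), $\Pi F=0$. So $F$ is a polynomial that tends to zero at $-\infty$, and $F=0$. Its behavior at $+\infty$ gives $\alpha=\alpha_1(1,-1,-\tau)$, where $\alpha_1\ne0$. For ReLU, this contradicts $\alpha_2=0$. For the other activations, it gives $g(s)=sg'(s)$ and thus $g''\equiv0$, again a contradiction. ∎

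**Proof of Proposition 8.** Absorb the student neurons with $\rho_j=0$ into $c_0$. Write the others as $\psi_j(\langle\hat w_j,\cdot\rangle)$. Define

$$\mathcal W=\operatorname{span}\{w_k^{\otimes p}\},\qquad\widehat{\mathcal W}=\operatorname{span}\{\hat w_j^{\otimes p}\}.$$

Put $\mu_{r,k}=\mu_r(g_{\tau_k})$ and $\omega_k=\sum_{r\ge2p}\mu_{r,k}^2$. Since $g$ is not a polynomial, compactness of the bias interval gives $\omega_k\ge c$.

*Step 1: The two spaces are close.* Let $T_r$ and $\hat T_r$ be the Hermite tensors of $f$ and $\hat f$. Then $\sum_r\|T_r-\hat T_r\|^2=\epsilon^2$. Given $\alpha\in\mathbb R^m$ and $r\ge2p$, let $Z_r$ be the tensor of least norm satisfying

$$\langle Z_r,w_k^{\otimes(r-p)}\rangle=\alpha_k\mu_{r,k}/\omega_k\qquad\text{for all }k.$$

The Gram bound gives $\sum_r\|Z_r\|^2\le2\sum_k\alpha_k^2/\omega_k\le C\|\alpha\|^2$. Contracting the last $r-p$ indices, we get

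$$\sum_{r\ge2p}T_r\cdot Z_r=\sum_k\alpha_kw_k^{\otimes p},\qquad\sum_{r\ge2p}\hat T_r\cdot Z_r\in\widehat{\mathcal W}.$$

By Cauchy–Schwarz, these tensors differ by at most $C\epsilon\|\alpha\|$. Every unit vector of $\mathcal W$ is therefore within $C\epsilon$ of $\widehat{\mathcal W}$.

It follows that $\dim\widehat{\mathcal W}=m$. Thus no neuron was absorbed, and the $\hat w_j^{\otimes p}$ are linearly independent. As the dimensions agree, every unit vector of $\widehat{\mathcal W}$ is also within $C\epsilon$ of $\mathcal W$.

*Step 2: The directions can be matched.* For $v=\hat w_j$, write $v^{\otimes p}=\sum_k\alpha_kw_k^{\otimes p}+E$ with $\|E\|\le C\epsilon$. Then $\|\alpha\|\ge1/2$. Apply $P=I-vv^\top$ to the first tensor factor. The Gram bound in degree $p-1$ yields

$$\tfrac12\sum_k\alpha_k^2\|Pw_k\|^2\le\Big\|\sum_k\alpha_k\,Pw_k\otimes w_k^{\otimes(p-1)}\Big\|^2\le C\epsilon^2.$$

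Hence $v$ is within $C\epsilon$ of some $\pm w_k$.

Suppose that two student directions are assigned to the same $k$. After changing signs, call them $v$ and $v'$, both within $C\epsilon$ of $w_k$. Let $T\in\widehat{\mathcal W}$ be the normalization of $v^{\otimes p}-v'^{\otimes p}\ne0$. Lemma 11 gives $\langle T,w_l^{\otimes p}\rangle=o(1/m)$ for $l\ne k$. Also $\langle T,w_k^{\otimes p}\rangle=O(\epsilon)$, because $T$ is orthogonal to $v^{\otimes p}+v'^{\otimes p}$. The projection of $T$ onto $\mathcal W$ thus has norm $o(1)$, contradicting Step 1.

The assignment is therefore a bijection. After relabelling, $\|\hat w_k-s_kw_k\|\le C\epsilon$.

*Step 3: Each neuron is accurate.* Set $w_k'=s_kw_k$, $\tau'_k=s_k\tau_k$ and

$$e_k=\psi_k(\langle\hat w_k,\cdot\rangle)-g_{\tau_k'}(\langle w_k',\cdot\rangle),\qquad\epsilon_k=\|\Pi e_k\|.$$

By (2),

$$\hat f-f=c_0+\sum_ke_k-\sum_{k:\,s_k=-1}\langle a_k,\tilde x\rangle.\tag{7}$$

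Hence $\|\Pi\sum_ke_k\|\le\epsilon$. Since $\epsilon=o(\varrho)$, Lemma 11 applies in every degree $r\ge p$ and gives $\sum_k\epsilon_k^2\le2\epsilon^2$.

Projecting each degree-$r$ component orthogonally to $\hat w_k^{\otimes r}$, we find

$$\epsilon_k^2\ge\sum_{r\ge p}\mu_r(g_{\tau'_k})^2\big(1-\langle\hat w_k,w'_k\rangle^{2r}\big)\ge c\|\hat w_k-w'_k\|^2.$$

As $g$ is Lipschitz, replacing $w_k'$ by $\hat w_k$ changes $e_k$ by at most $C\epsilon_k$ in norm. Thus $\|\Pi(\psi_k-g_{\tau'_k})\|\le C\epsilon_k$, and Lemma 12 gives $\|e_k\|\le C\epsilon_k$. Taking the degree-one component of (7), we conclude that

$$\Big\|\sum_{k:\,s_k=-1}w_k\Big\|\le\epsilon+C\sum_k\epsilon_k\le C\sqrt m\,\epsilon.\qquad∎$$

### C.2 Short sums

Fix $\gamma\in(0,1)$, and put $n=\lceil D^{\gamma/6}\rceil$ and $\lambda=n\lceil\sqrt D\rceil$. Note that $m\le\mathrm{poly}(n)$. Let $\pi$ be the projection onto the first $n$ coordinates.

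**Lemma 13 (Prescribing residues).** *There is a polynomial-time sampler that, given $u\in[0,1)^n$, either fails or returns $w\in\mathbb S^{D-1}$ with $\lambda\pi(w)\equiv u\pmod1$. For uniform $u$, its output is within total variation distance $o(1/m)$ of $\mathrm{Uni}(\mathbb S^{D-1})$.*

**Proof.** We sample the first $n$ coordinates in order. Given the first $i-1$ of them, let $R^2=1-\sum_{j<i}w_j^2$. We fail if $R<1/2$, which under the uniform law has probability at most $e^{-cD}$. The true conditional density of coordinate $i$ is

$$\varphi(x)=R^{-1}\varphi_0(x/R),\qquad\varphi_0(x)\propto(1-x^2)_+^{(D-i-2)/2}.$$

Choose this coordinate among the points $(u_i+j)/\lambda$, $j\in\mathbb Z$, with probabilities proportional to $\varphi$. Only $O(\lambda)$ points have positive weight. For uniform $u_i$, the resulting density is $\varphi(x)/\Theta(\lambda x)$, where

$$\Theta(t)=\lambda^{-1}\sum_j\varphi((t+j)/\lambda).$$

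Fix $r\ge2$. The derivative $\varphi_0^{(r)}$ is a sum of boundedly many terms of size at most

$$C_rD^{j+1/2}|x|^{2j-r}(1-x^2)_+^{(D-i-2)/2-j},\qquad r/2\le j\le r.$$

Each has integral $O_r(D^{r/2})$, so $\|\varphi^{(r)}\|_{L^1}\le C_rD^{r/2}$. Poisson summation now gives

$$|\Theta-1|\le\sum_{l\ne0}\frac{\|\varphi^{(r)}\|_{L^1}}{(\lambda|l|)^r}\le C_rn^{-r}.$$

Complete $w$ with a uniform vector on the remaining sphere. The total variation error is at most $n(C_rn^{-r}+e^{-cD})$. This is $o(1/m)$ for a sufficiently large fixed $r$. ∎

**Proof of Proposition 9.** Let $q=2^{\lceil3\log_2m\rceil}$. We construct a test for an LWE challenge $(A,\beta)\in\mathbb Z_q^{m\times n}\times\mathbb Z_q^m$.

For each row $A_k$, draw $\omega_k\sim\mathrm{Uni}[0,1)^n$ and apply Lemma 13 to $(A_k+\omega_k)/q$. Call the result $w_k$. Apply one uniformly random coordinate permutation to all the $w_k$, and give the permuted vectors to the algorithm. Accept if it returns a nonempty set $S$ such that $q^{-1}\sum_{k\in S}\beta_k$ is within $1/n$ of an integer.

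If $\beta$ is uniform, it is independent of $S$. The acceptance probability is then $O(1/n)$.

Suppose instead that $\beta=Az+e$. Up to total variation $o(1)$, the input of the algorithm consists of independent uniform unit vectors and is independent of the permutation. In this ideal experiment, condition on the input and on a successful output $S$. The vector $x_S=\pi(\sum_{k\in S}w_k)$ satisfies $\mathbb E\|x_S\|^2\le(n/D)m^{-2\gamma}$. Hence $\|x_S\|\le nD^{-1/2}m^{-\gamma}$ with probability at least $1-1/n$.

Since $z$ is integral,

$$\frac1q\sum_{k\in S}\beta_k\equiv\lambda\langle x_S,z\rangle+\frac1q\sum_{k\in S}\big(e_k-\langle\omega_k,z\rangle\big)\pmod1.$$

W.h.p. all entries of $z$ and $e$ are at most $n^2$ in absolute value. The right-hand side is then bounded by $2n^{9/2}m^{-\gamma}+2n^3m^{-2}\le1/n$, and the test accepts.

The advantage of the test is therefore at least the success probability of the algorithm minus $o(1)$. The claim follows from (LWE). ∎

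## D Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Parts 2 and 4 follow from Propositions 4 and 5.

For parts 1 and 3, use $(V,y)$ and (4) to simulate the learner. Call a point *hit* if some output lies at distance less than $1/2$ from it, and define

$$\hat\sigma_k=\mathbf 1\{v_k\text{ is hit}\}-\mathbf 1\{-v_k\text{ is hit}\}.$$

Under (3), the $2m$ points $\pm v_k$ have mutual distances greater than $1$. So at most $m$ of them are hit. If neuron $k$ is found, then $\sigma_kv_k=\bar a_k$ is hit. Finding more than $(1/2+\delta)m$ neurons thus implies $\langle\sigma,\hat\sigma\rangle\ge2\delta m$. By Theorem 6 or Theorem 7, respectively, this has probability $o(1)$. ∎

**Proof of Theorem 3.** For part 1, simulate the learner from $(V,y)$. For each $k$, select the student direction having the largest absolute inner product with the weight part of $v_k$. Let $\hat\sigma_k$ be the sign of this inner product. By Theorem 7, the set $S=\{k:\hat\sigma_k\ne\sigma_k\}$ is nonempty w.h.p.

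Suppose that (3) holds and the risk is at most $m^{-1-\delta}$. By Proposition 8, the selected direction is the one matched with $w_k$, and $\hat\sigma_k=s_k\sigma_k$. Hence $S=\{k:s_k=-1\}$ and

$$\Big\|\sum_{k\in S}w_k\Big\|\le Cm^{-\delta/2}\le m^{-\delta/3}.$$

An algorithm given the weights can draw the biases and $\sigma$, form $(V,y)$, and compute $S$ in polynomial time. By Proposition 9, the risk is therefore at most $m^{-1-\delta}$ with probability $o(1)$.

For part 2, run Algorithm 1 and put $\ell(x)=\frac12\langle\hat y-\sum_k\hat v_k,\tilde x\rangle$. By (2) and Proposition 4,

$$\Big\|f-\sum_kg(\langle\hat v_k,\tilde x\rangle)-\ell\Big\|\le Cmd\,\xi.$$

Represent $\ell$ by the single neuron $g(\ell+T)$ and the output offset $-T$, where $T=m^3b$. By (2), the additional error is $g(-\ell-T)$. We have $|g(-t)|\le Ce^{-ct}$ for all real $t$, and the coefficient vector of $\ell$ has norm $O(m)$. The norm of this error is thus at most $C\exp(-cT+O(m^2))\le\xi$. Since $d=o(m)$, the risk is at most $m^4\xi^2$ for large $D$. ∎

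## E Auxiliary results

**Properties of the activations.** All four activations are Lipschitz and satisfy (2) and $|g(t)-\max(t,0)|\le Ce^{-c|t|}$. For the three smooth ones, $g''(0)>0$. Moreover, $g'-\mathbf 1_{t>0}$ and all higher derivatives decay exponentially at $\pm\infty$.

For $r\ge2$, the derivative $g^{(r)}$ of GELU is a nonzero polynomial times a Gaussian. For softplus and SiLU, it is a nonzero polynomial in $(t,e^t)$ divided by a power of $1+e^t$. In each case it is analytic and nonzero near $\pm\infty$, so it has finitely many zeros.

**Lemma 14 (Small balls).** *For all $x\in\mathbb R^d$ and $t>0$,*

$$\mathbb P(\|a_1-x\|_\infty\le t)\le(\sqrt D\,t)^{D-2}.$$

*The same bound holds for $\mathbb P(\|\sum_kz_ka_k\|_\infty\le t)$ whenever $z\in\mathbb Z^m\setminus\{0\}$.*

**Proof.** The first $D-2$ coordinates of $w_1$ are uniform on the unit ball of $\mathbb R^{D-2}$. This ball contains a cube of side $2/\sqrt D$, which gives the first bound. For the second, condition on all neurons except one with $|z_k|\ge1$. ∎

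The last lemma is used only for the comparison with [1]. Softplus is not a polynomial, has three bounded derivatives, and satisfies $g'>0$. Apart from the monotonicity of $g''$, the only remaining hypothesis of [1] on the network is their learnability condition. We verify it along the route suggested there.

**Lemma 15 (Learnability for softplus).** *Let $g$ be softplus, $m=o(D^2)$ and $X\sim\mathcal N(0,I_D)$. W.h.p., the $m$-th largest eigenvalue of $\mathbb E_X[\operatorname{vec}(\nabla^2f(X))^{\otimes2}]$ is at least $c$.*

**Proof.** Put $G_r=(\langle w_k,w_l\rangle^r)_{k,l}$ and $\Lambda_r=\operatorname{diag}(\mu_r(g''_{\tau_k}))$. The matrix in question is $W_2HW_2^\top$, where $W_2$ has columns $\operatorname{vec}(w_k^{\otimes2})$ and $H=\sum_r\Lambda_rG_r\Lambda_r$. By Lemma 11 and compactness of the bias interval,

$$H\succeq\tfrac12\sum_{r\ge p}\Lambda_r^2\succeq cI.$$

Finally, for $m=o(D^2)$ independent uniform unit vectors, $\|G_2^{-1}\|\le C$ w.h.p. [2, Proposition 13]. Since $G_2=W_2^\top W_2$, the claim follows. ∎
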